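\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tw}{\tilde w}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}
\newcommand{\tu}{\tilde u}

\title{\bf A Short Proof of State Space Collapse\\ for Demand Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{State space collapse} is a property of the optimal allocation of grid services among classes of flexible loads: however many classes there are, their marginal costs are linear combinations of one scalar co-state and its derivative. It was established by Mathias, Moye, Meyn and Warrington, who describe the optimal solution by a system of differential equations.

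This paper gives a short proof of their theorem. As in the original, the net load is $C^1$, the costs are $C^2$ and strongly convex, the ramping cost is quadratic, and an optimal solution is assumed to exist that is $C^1$ after a possible initial jump. A single identity, obtained by integration by parts, yields the equations, the uniqueness of their solution, and the identification of the co-states with the gradient of the value function. No theorem of optimal control is invoked, and the original smoothness assumptions on the value function and the co-state are not needed.
\end{abstract}

\section{Introduction}

The aim of this paper is to prove the main theorem of \cite{MMMW19} using only calculus.

\subsection{Resource allocation for demand dispatch}

In \textit{demand dispatch}, a population of flexible loads is operated as a virtual battery. The allocation problem of \cite{CMKBM18,MMMW19} has $M$ such batteries, one for each class of loads, which share with a generator the task of meeting the net load. Class $i$ has state of charge (SoC) $x_i$, leakage rate $\alpha_i$, and cost $c_i(x_i)$.

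Only the total ramping of the loads is penalized, so power can be moved between classes arbitrarily fast. This is an instance of cheap control, whose linear-quadratic theory is found in \cite{Fra79,HS83}, and the optimal state may jump at the initial time. Theorem~3.1 of \cite{MMMW19} characterizes the optimal solution after the jump. Among its conclusions is that one scalar function $\lambda^\star$ satisfies
\[
c_i'(x_i^\star(t))=\alpha_i\lambda^\star(t)-\dot\lambda^\star(t),\qquad 1\le i\le M .
\]
The function $\lambda^\star$ is defined as a partial derivative of a value function $K^\star$ of the aggregate state, so a proof has to connect the differential equations with $K^\star$.

\subsection{Techniques of proof}

The argument in \cite{MMMW19} has four components. A cheap control construction, convexity and dynamic programming show that the cost-to-go equals $K^\star$ (Lemma~7.1 and Prop.~2.1 there). Pontryagin's principle supplies $2M$ co-states, which are shown to reduce to two (Lemmas~7.2 and~7.3). A theorem of Clarke and Vinter \cite{CV87} identifies them with derivatives of the value function (Prop.~3.3). Sufficiency is quoted from \cite{BP07}. Smoothness of $K^\star$ and $\lambda^\star$, and uniqueness of the optimizer, are assumed. A journal version appeared as \cite{MMMW23}. Its full text was not available for this work, so all comparisons and numbering refer to the preprint \cite{MMMW19}.

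Here the four components are replaced by one formula for the difference between the costs of two trajectories. The coefficients of its first-order integral are the residuals of the equations to be proved. Optimality forces the residuals to vanish. What is left is a boundary term that depends only on the aggregate state, plus a non-negative remainder of second order. Sufficiency, uniqueness and the gradient of $K^\star$ can then be read off. In particular, there is no need to know beforehand that the cost-to-go depends only on the aggregate state.

The devices behind this argument are classical. Solving the adjoint equations backwards and perturbing the input along the gradient is the basis of gradient methods in optimal control \cite{BH75}. Convexity combined with integration by parts is Mangasarian's sufficiency argument \cite{Man66}; see \cite{Roc70} for the general convex theory. Differentiating a value function by trapping it between two bounds goes back to Benveniste and Scheinkman \cite{BS79}; see \cite{RS12} for continuous time. The observation that stationarity in the input makes the co-states independent of the class is from \cite[Lemma~7.3]{MMMW19}. The contribution here is to arrange these ideas so that one computation proves the whole theorem.

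\smallskip

Section~\ref{s:prelim} sets out the model and assumptions, Section~\ref{s:collapse} states the theorem, and Section~\ref{s:con} concludes. All proofs are in the appendix.

\section{Preliminaries}
\label{s:prelim}

\subsection*{Notation}

\noindent
$\T$: time horizon; $\ell$: net load on $[0,\T]$.\\
$x_i$, $-z_i$, $u_i$: SoC, power deviation and input of class $i\in\{1,\dots,M\}$.\\
A subscript $\sigma$ indicates a sum over classes, as in $x_\sigma=\sum_i x_i$.\\
$g=\ell-z_\sigma$: generation; $\gamma=\dot g=\dot\ell-u_\sigma$: its ramp rate.

\subsection{The allocation problem}

The dynamics are
\begin{equation}
\dot x_i=-\alpha_i x_i-z_i,\qquad \dot z_i=u_i,\qquad 1\le i\le M,
\label{e:dyn}
\end{equation}
and the cost of $w=(x,z,u)$ from time $t$ onwards is
\[
V_t(w)=\int_t^\T\Bigl[\sum_i c_i(x_i)+c_g(g)+\kappa\gamma^2\Bigr]\,ds .
\]
The first assumption is that of \cite{MMMW19}.

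\medskip\noindent\textbf{(A1)}\ \ $\ell\in C^1$ and $\kappa>0$. Each of $c_1,\dots,c_M,c_g\colon\R\to\R_+$ is $C^2$, with second derivative at least $\mu>0$.
\medskip

A \textit{trajectory} on $[t,\T]$ is a triple $w=(x,z,u)$ in which $x,z$ are continuous on $[t,\T]$, $u$ is continuous on $(t,\T]$, the equations \eqref{e:dyn} hold on $(t,\T]$, and $V_t(w)<\infty$. The last condition says that $u_\sigma\in L^2$, so the trajectories form a vector space. A trajectory is \textit{regular} if $u$ is continuous on all of $[t,\T]$.

Fix an initial condition $(x^0,z^0)\in\R^{2M}$. As in \cite{MMMW19}, the state may jump at time $0$ provided that the two sums are preserved, and $x(0),z(0)$ denote the values $x(0+),z(0+)$ after the jump. Accordingly, a trajectory on $[0,\T]$ is \textit{admissible} if
\begin{equation}
x_\sigma(0+)=x^0_\sigma,\qquad z_\sigma(0+)=z^0_\sigma,
\label{e:init}
\end{equation}
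and \textit{optimal} if it minimizes $V_0$ among admissible trajectories.

\medskip\noindent\textbf{(A2)}\ \ An optimal trajectory $w^\star=(x^\star,z^\star,u^\star)$ exists.
\medskip

Assumption (A2) of \cite{MMMW19} asks for more: existence and uniqueness, with the same regularity, for every initial time and state.

\subsection{Value functions}

The cost-to-go $J^\star(x,z,t)$ is the infimum of $V_t$ over regular trajectories starting from $(x,z)$ at time $t$. The aggregate value function is
\begin{equation}
\begin{aligned}
K^\star(a,b,t)&=\inf\{J^\star(x,z,t): x_\sigma=a,\ z_\sigma=b\}\\
&=\inf\{V_t(w): w \text{ regular},\ x_\sigma(t)=a,\ z_\sigma(t)=b\}.
\end{aligned}
\label{e:K}
\end{equation}
Both functions vanish at $t=\T$. Following \cite{MMMW19}, put
\begin{equation}
(\lambda^\star(t),\beta^\star(t))=\nabla_{a,b}K^\star(x^\star_\sigma(t),z^\star_\sigma(t),t),\qquad 0<t\le\T .
\label{e:grad}
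\end{equation}
It is assumed in \cite{MMMW19} that $K^\star$ is $C^1$ (A3) and that $\lambda^\star$ is $C^2$ (A4). Neither is assumed here, and the existence of the gradient in \eqref{e:grad} is part of the theorem.

One might instead call an admissible trajectory optimal when its cost is $J^\star(x^0,z^0,0)$. The next proposition, a variant of \cite[Prop.~2.1]{MMMW19}, shows that the two definitions agree. That is its only role; the proof of the theorem does not use it.

\begin{proposition}
\label{p:jump}
Under (A1), the infimum of $V_0$ over admissible trajectories is $J^\star(x^0,z^0,0)$.
\end{proposition}

\section{State space collapse}
\label{s:collapse}

Consider the following $3M+2$ equations on $(0,\T]$, in which $\lambda$ and $\beta$ are scalar and $1\le i\le M$:
\begin{subequations}
\label{e:sys}
\begin{align}
\dot x_i&=-\alpha_i x_i-z_i, \label{e:a}\\
\dot z_i&=u_i, \label{e:b}\\
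\dot\lambda&=-c_i'(x_i)+\alpha_i\lambda, \label{e:c}\\
\dot\beta&=c_g'(\ell-z_\sigma)+\lambda, \label{e:d}\\
u_\sigma&=\dot\ell-\beta/(2\kappa). \label{e:e}
\end{align}
\end{subequations}
By a \textit{solution} we mean functions $(x,z,u,\lambda,\beta)$ satisfying \eqref{e:sys}, with $x,z,\lambda,\beta$ of class $C^1$ on $(0,\T]$, such that $\lambda(\T)=\beta(\T)=0$ and the limits $x(0+),z(0+)\in\R^M$ exist and satisfy \eqref{e:init}.

\begin{theorem}
\label{t:main}
Under (A1) and (A2), the gradient \eqref{e:grad} exists for every $t\in(0,\T]$, and $(x^\star,z^\star,u^\star,\lambda^\star,\beta^\star)$ is the unique solution of \eqref{e:sys}.
\end{theorem}

This contains \cite[Thm.~3.1]{MMMW19}. There the vectors $x(0+),z(0+)$ are listed among the boundary conditions, whereas uniqueness holds here with only their sums prescribed. The vectors themselves, and the rest of the optimal state, are recovered from $\lambda^\star$:

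\begin{corollary}
\label{c:state}
Under (A1) and (A2), $\lambda^\star$ extends to a $C^2$ function on $[0,\T]$, and on this interval
\begin{equation}
x_i^\star=(c_i')^{-1}\bigl(\alpha_i\lambda^\star-\dot\lambda^\star\bigr),\qquad
z_i^\star=-\alpha_i x_i^\star-\frac{\alpha_i\dot\lambda^\star-\ddot\lambda^\star}{c_i''(x_i^\star)} .
\label{e:state}
\end{equation}
\end{corollary}

Thus (A4) holds automatically. At $t=0$, \eqref{e:state} is the initial mapping of \cite[Cor.~3.2]{MMMW19}, where $\lambda^\star(0+)$ is written as a derivative of $K^\star$ at time $0$ by virtue of (A3).

\subsection*{$\lambda^\star$ as a function of generation}

The reason for the collapse can be seen by rewriting \eqref{e:e} and \eqref{e:d} as
\begin{equation}
\beta=2\kappa\dot g,\qquad \lambda=\dot\beta-c_g'(g).
\label{e:gen}
\end{equation}
Optimizing any one class, with the others held fixed, produces a pair $(\lambda,\beta)$ that satisfies \eqref{e:gen}. All classes face the same generator, so they all produce the same pair. This is Step~1 of the proof. In the market interpretation of \cite[Props.~3.4 and~3.5]{MMMW19}, \eqref{e:gen} is the generator's Euler--Lagrange equation at the price $-\lambda$.

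\section{Conclusions}
\label{s:con}

Under (A1), and given an optimal trajectory, state space collapse follows from Taylor's theorem and one integration by parts. The same computation shows that the optimizer is unique, that $K^\star$ is differentiable in the aggregate state along it for $t>0$, and that $\lambda^\star$ is $C^2$. Existence of an optimal trajectory remains a hypothesis, as it is in \cite{MMMW19}.

\section{Appendix}

Given a trajectory $w$ and scalar functions $\lambda,\beta$, define the residuals
\[
r_i=\dot\lambda-\alpha_i\lambda+c_i'(x_i),\qquad
r_z=\dot\beta-\lambda-c_g'(g),\qquad
r_u=\beta-2\kappa\gamma .
\]
Equations \eqref{e:c}, \eqref{e:d}, \eqref{e:e} say that $r_i=0$, $r_z=0$, $r_u=0$, respectively.

\begin{lemma}
\label{l:id}
Assume (A1). Let $w,\tw$ be trajectories on $[t,\T]$, and let $\lambda,\beta\in C^1[t,\T]$ vanish at $\T$. Then
\begin{equation}
\begin{aligned}
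V_t(w+\tw)-V_t(w)={}&\lambda(t)\tx_\sigma(t)+\beta(t)\tz_\sigma(t)\\
&+\int_t^\T\Bigl[\sum_i r_i\tx_i+r_z\tz_\sigma+r_u\tu_\sigma\Bigr]ds+R(\tw),
\end{aligned}
\label{e:id}
\end{equation}
where $R(\tw)\ge\frac\mu2\int_t^\T|\tx|^2\,ds$ and, for fixed $w$, $R(\tw)=O(\|\tw\|_\infty^2)$ as $\|\tw\|_\infty\to0$.
\end{lemma}

\begin{proof}
Adding $\tw$ changes $g$ by $-\tz_\sigma$ and $\gamma$ by $-\tu_\sigma$. Define $R$ by
\[
V_t(w+\tw)-V_t(w)=\int_t^\T\Bigl[\sum_i c_i'(x_i)\tx_i-c_g'(g)\tz_\sigma-2\kappa\gamma\tu_\sigma\Bigr]ds+R(\tw).
\]
Then $R$ is the integral of $\kappa\tu_\sigma^2$ plus the first-order Taylor remainders of the $c_i$ and of $c_g$. Both bounds on $R$ follow from (A1), since $x$ and $g$ are bounded. Integrating the derivative of $\lambda\tx_\sigma+\beta\tz_\sigma$ over $[t,\T]$, with the help of \eqref{e:dyn}, gives
\[
0=\lambda(t)\tx_\sigma(t)+\beta(t)\tz_\sigma(t)
+\int_t^\T\Bigl[\sum_i(\dot\lambda-\alpha_i\lambda)\tx_i+(\dot\beta-\lambda)\tz_\sigma+\beta\tu_\sigma\Bigr]ds .
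\]
The sum of the two displays is \eqref{e:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\textit{Step 1: the equations.}
Take $w=w^\star$ and fix a class $i$. Let $\lambda,\beta\in C^1[0,\T]$ solve the two linear differential equations $r_i=0$, $r_z=0$, with $\lambda(\T)=\beta(\T)=0$. For $\tau\in(0,\T)$, let $\tw$ be the regular trajectory that starts from zero with inputs
\[
\tu_i(s)=\max(s-\tau,0)\,r_u(s),\qquad \tu_j=0\quad(j\ne i).
\]
Then $\tx_j=0$ for $j\ne i$, and $w^\star+\varepsilon\tw$ is admissible for every real $\varepsilon$. By \eqref{e:id},
\[
0\le V_0(w^\star+\varepsilon\tw)-V_0(w^\star)=\varepsilon\int_\tau^\T(s-\tau)\,r_u(s)^2\,ds+O(\varepsilon^2).
\]
Letting $\varepsilon\uparrow0$ shows that the integral is zero. Since $\tau$ is arbitrary, $r_u=0$ on $(0,\T]$. Hence $(\lambda,\beta)$ is given by \eqref{e:gen} with $g=\ell-z_\sigma^\star$, which does not involve $i$. This one pair therefore makes all the residuals vanish, and $(w^\star,\lambda,\beta)$ is a solution of \eqref{e:sys}.

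\smallskip
\textit{Step 2: the gradient.}
Fix $t\in(0,\T)$. The restriction of $w^\star$ to $[t,\T]$ is regular and its residuals vanish, so \eqref{e:K} and \eqref{e:id} give
\[
K^\star(x_\sigma^\star(t)+a,\;z_\sigma^\star(t)+b,\;t)=V_t(w^\star)+\lambda(t)a+\beta(t)b+\inf R(\tw),
\]
where the infimum is over regular $\tw$ with $\tx_\sigma(t)=a$ and $\tz_\sigma(t)=b$. The infimum is non-negative. It is also $O(a^2+b^2)$: take $\tu=0$, $\tx(t)=(a,0,\dots,0)$ and $\tz(t)=(b,0,\dots,0)$, so that $\tw$ is linear in $(a,b)$. Thus the gradient \eqref{e:grad} exists and equals $(\lambda(t),\beta(t))$. The same is true at $t=\T$, where $K^\star$, $\lambda$ and $\beta$ all vanish.

\smallskip
\textit{Step 3: uniqueness.}
Now let $(w,\lambda,\beta)$ be any solution of \eqref{e:sys}. Equations \eqref{e:c} and \eqref{e:d} are linear in $(\lambda,\beta)$, with forcing terms continuous on $[0,\T]$. So $\lambda,\beta$ extend to $C^1[0,\T]$, the sum $u_\sigma$ is bounded by \eqref{e:e}, and $w$ is an admissible trajectory. Apply \eqref{e:id} with $t=0$ and $\tw=w^\star-w$. The residuals and the initial sums of $\tw$ are zero, so
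\[
0\ge V_0(w^\star)-V_0(w)=R(\tw)\ge\frac\mu2\int_0^\T|x^\star-x|^2\,ds .
\]
Hence $x=x^\star$. Equations \eqref{e:a}, \eqref{e:b}, \eqref{e:e}, \eqref{e:d} then determine $z,u,\beta,\lambda$ in turn.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:state}]
By Steps 1 and 2, $\lambda^\star$ extends to $C^1[0,\T]$ and satisfies \eqref{e:c} on that interval. Since $c_i'$ is strictly increasing, this gives the first formula. The right side of \eqref{e:a} is continuous on $[0,\T]$, so $x_i^\star\in C^1[0,\T]$, and \eqref{e:c} gives $\lambda^\star\in C^2[0,\T]$. Differentiating \eqref{e:c} yields $c_i''(x_i^\star)\dot x_i^\star=\alpha_i\dot\lambda^\star-\ddot\lambda^\star$, which together with \eqref{e:a} is the second formula.
\end{proof}

It remains to reconcile the two definitions of optimality. The second half of the argument is a version of the cheap control of \cite[Lemma~7.1]{MMMW19}.

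\begin{proof}[Proof of Proposition~\ref{p:jump}]
Regular trajectories from $(x^0,z^0)$ are admissible, so it suffices to show that $J^\star(x^0,z^0,0)\le V_0(w)$ for every admissible $w$.

We may suppose that $w$ is regular. Indeed, choose $v^n\in C[0,\T]$ with $v^n\to u_\sigma$ in $L^2$, and for $i<M$ choose polynomials $z_i^n\to z_i$ uniformly. Define $z_M^n$ by $z_\sigma^n(t)=z_\sigma^0+\int_0^t v^n\,ds$, and define $u^n,x^n$ by \eqref{e:dyn} with $x^n(0)=x(0)$. These trajectories are regular and admissible, and $(x^n,z^n)\to(x,z)$ uniformly, so their costs tend to $V_0(w)$.

Put $p=x^0-x(0)$ and $q=z^0-z(0)$, so that $p_\sigma=q_\sigma=0$. Let $\tw$ be the trajectory with $\tx(0)=p$ and $\tz(t)=(q+n^2tp)e^{-nt}$. Then $w+\tw$ is regular, starts from $(x^0,z^0)$, and has the same $g$ and $\gamma$ as $w$. Moreover,
\[
e^{\alpha_it}\,\tx_i(t)=p_i-\int_0^{nt}e^{\alpha_is/n}\,(q_i/n+p_is)\,e^{-s}\,ds
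\]
is bounded uniformly in $n\ge1$ and $t\in[0,\T]$, and tends to zero as $n\to\infty$ for each $t>0$. By bounded convergence, $V_0(w+\tw)\to V_0(w)$.
\end{proof}

\end{document}
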